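# The Exact Minimax Error of Large Dimensional Clustering Beyond Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the best error achievable when clustering $n\asymp p$ points from two balanced, nonparametric classes in $\mathbb R^p$. The classes satisfy a Poincaré inequality, have bounded means and nearly identity covariances, and have negligible higher cumulants along the difference of their means. Given the gaps between their means, covariances and third cumulants, we compute the limiting minimax misclassification rate over all procedures, provided the normalized third-cumulant gap is below 2. This rate is approached arbitrarily closely in polynomial time by a cubic kernel method that is tuned without labels and refined by message passing.

***Index Terms*—** Clustering, inner product kernels, minimax risk, random matrix theory.

## I. INTRODUCTION

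Many datasets have about as many features $p$ as samples $n$, and random matrix theory has shown that kernel methods then behave very differently than in small dimension [1], [2]. For Gaussian mixtures, Tiomoko Ali, Kammoun and Couillet [3] (see also [4]) found that balancing the linear and quadratic parts of a kernel detects both mean differences of order one and covariance differences with $\operatorname{tr}(C_1-C_2)^2\asymp\sqrt p$. They left open how to choose this balance without labels. They also argued for optimality by comparison with the Neyman–Pearson test. That comparison cannot settle the matter, since with known covariances $\operatorname{tr}(C_1-C_2)^2\to\infty$ already allows perfect classification.

Later work concerns either particular algorithms or parametric models. The kernel matrices used here were studied for independent coordinates in [5]–[7], and for affine mixtures of such vectors in [8], where only means and covariances carry signal. Concentrated data were treated in [9] for standard kernels. For Gaussian mixtures, optimality of kernels up to constants was shown in [10], minimax error exponents in [11], and the exact Bayes risk for identity covariances in [12]. Exact limits are also known when a Gaussian mixture is observed together with an independent spiked Wigner matrix [13]–[15].

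The objective of this article is to find the exact error of the best procedure when the classes are not parametric. Under Assumption 1 below, and for a normalized third-cumulant gap below 2, it equals $Q(\sqrt{r_*})$, where $r_*$ solves a scalar equation. The equation has the form found in [15], although here there is a single sample and no Wigner matrix is observed. The upper bound holds for every admissible mixture. The lower bound holds for every algorithm, whatever its running time. To our knowledge, this is the first exact minimax error for a nonparametric clustering problem in the proportional regime. Borrowed techniques are credited where they are used.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm of a tensor. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $P=I_n-\frac1n11^{\mathsf T}$, $\xi\sim\mathcal N(0,1)$ and $Q(x)=\mathbb P(\xi>x)$. The Hermite polynomials $\mathrm{He}_1,\mathrm{He}_2,\mathrm{He}_3$ are $t$, $t^2-1$, $t^3-3t$. Limits of random quantities are in probability. $Y=O_\prec(y)$ means $\|Y\|_{L^r}\le C_{r,\epsilon}p^\epsilon y$ for all $r,\epsilon>0$.

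## II. MODEL AND MAIN RESULTS

Let $s_1,\dots,s_n$ be independent uniform signs and, given these, let $x_j\sim\mathcal C_{s_j}$ be independent. A *mixture* is a sequence, indexed by $p$, of pairs of laws $(\mathcal C_+,\mathcal C_-)$ on $\mathbb R^p$. Write $T^{(k)}_a$ for the $k$-th cumulant tensor of $\mathcal C_a$, and $\mu_a,C_a,T_a$ for the first three. With $\mu=(\mu_+-\mu_-)/2$, the *gaps* are

$$\delta_p=\|\mu\|^2,\qquad \theta_p=\frac{\|C_+-C_-\|_F^2}{4\sqrt p},\qquad \kappa_p=\frac{\|T_+-T_-\|_F^2}{4p}.$$

**Assumption 1** (Growth rate). *As $n\to\infty$, $n/p\to c\in(0,\infty)$, and for $a=\pm$:*

1) *for some $L$ independent of $p$, $\operatorname{Var}h(x)\le L\,\mathbb E\|\nabla h(x)\|^2$ for $x\sim\mathcal C_a$ and all locally Lipschitz $h$;*
2) *$\|\mu_a\|=O(1)$, $\|C_a-I\|\to0$, $\operatorname{tr}(C_a-I)=O(\sqrt p)$ and $\|C_a-I\|_F^2=O(\sqrt p)$;*
3) *$\|T_a^{(k)}[\mu,\dots,\mu,\cdot\,]\|\to0$ for every fixed $k\ge3$.*

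Item 1 covers uniformly log-concave laws and Lipschitz images of Gaussian vectors. Item 3 is void when the means agree. It also holds for Gaussian classes, and for independent coordinates when $\|\mu\|_\infty\to0$.

The list of gaps stops at three for a reason. The $k$-th gap would be $\|T_+^{(k)}-T_-^{(k)}\|_F^2/(4p^{(k-1)/2})$, and by Lemma 1 this is bounded for $k=3$ and tends to zero for $k\ge4$.

For $\delta,\theta,\kappa\ge0$, put

$$\sigma=\sqrt c\Big(\delta,\frac\theta{\sqrt2},\frac\kappa{\sqrt6}\Big),\qquad \lambda=c\Big(\frac{\theta^2}2+\frac{\kappa^2}6\Big),\qquad \omega=\frac\delta{1+c\delta},$$

$$R(q)=\frac{c\delta^2q}{1+c\delta q}+\lambda q,\qquad F(r)=\mathbb E\tanh(r+\sqrt r\,\xi).$$

The function $F$ is increasing and strictly concave, with $F'(0)=1$ [13]. Hence

$$r=R(F(r))\tag{1}$$

has a positive solution exactly when $\|\sigma\|>1$, and it is then unique. Let $r_*$ be the largest solution. It is continuous and nondecreasing in $(\delta,\theta,\kappa)$.

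The algorithm uses the three kernel matrices

$$K_k=P\Big\{\tfrac1{\sqrt n}\mathrm{He}_k\big(x_i^{\mathsf T}x_j/\sqrt p\big)1_{i\ne j}\Big\}_{i,j=1}^nP,\qquad k=1,2,3.$$

For $\alpha,\beta,\gamma\ge0$, not all zero, let $K=\alpha K_1+\beta K_2+\gamma K_3$. The kernels of [3] correspond to $\gamma=0$. Set $\nu=2\beta^2+6\gamma^2$ and

$$w(g)=\Big(\frac{\alpha g}{1-\sqrt c\,\alpha g},\ \sqrt2\beta g,\ \sqrt6\gamma g\Big),\qquad \ell(g)=\frac1g+\nu g+\alpha w_1(g).$$

Let $g_+$ be the first positive solution of $\|w(g)\|=1$. Since $\ell'(g)=(\|w(g)\|^2-1)/g^2$, the function $\ell$ decreases on $(0,g_+]$.

**Theorem 1** (Isolated eigenvalue). *Let Assumption 1 hold and let the gaps converge to $(\delta,\theta,\kappa)$. Let $g_\circ$ be the largest $g\in(0,g_+]$ with $\sigma^{\mathsf T}w(g)\le1$. Then*

$$\lambda_2(K)\le\ell(g_+)+o_{\mathbb P}(1),\qquad \max\{\lambda_1(K),\ell(g_+)\}\to\ell(g_\circ).$$

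Each isolated eigenvalue thus reveals a point of the plane $\sigma^{\mathsf T}w=1$. The point of that plane closest to the origin determines $\sigma$, which leads to the following procedure, run with $c=n/p$.

1. *Tuning.* For $(\alpha,\beta,\gamma)$ in a $1/n$-net of the simplex, solve $\ell(\hat g)=\max\{\lambda_1(K),\ell(g_+)\}$ in $(0,g_+]$. Let $\hat w$ be the shortest of the vectors $w(\hat g)$, and put $\hat\sigma=\hat w/\|\hat w\|^2$. If $\|\hat\sigma\|=1$, return arbitrary labels. Otherwise use $\hat\sigma$ in place of $\sigma$ below.

2. *Spectral step.* Let $G=I+\sqrt cK_1$ and $N=\sqrt c(\frac\theta2K_2+\frac\kappa6K_3)$, and let $u$ be a unit top eigenvector of $K_*=\sqrt c\,\omega K_1+N$. Let $q_\circ\in(0,1)$ solve $R(q)=q/(1-q)$. Put
$$r_0=R(q_\circ),\qquad y^{-1}=\sqrt{nq_\circ}\,u,\qquad a^{-1}=\omega Gy^{-1},\qquad h^0=\frac{y^{-1}}{1-q_\circ}.$$

3. *Refinement.* For $t\ge0$, set $y^t=\tanh h^t$, $q_t=F(r_t)$, $r_{t+1}=R(q_t)$, $b_t=1-q_t$, $\varepsilon_t=\delta/(1+c\delta q_t)$, and
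$$a^t=\varepsilon_t(Gy^t-cb_ta^{t-1}),\qquad h^{t+1}=a^t-\varepsilon_ty^t+Ny^t-\lambda b_ty^{t-1}.\tag2$$

Labels are identifiable only up to a global sign, so the error of $\hat s\in\{\pm1\}^n$ is $\operatorname{err}(\hat s)=\frac12(1-|\hat s^{\mathsf T}s|/n)$.

**Theorem 2** (Performance). *Let Assumption 1 hold and let the gaps converge to $(\delta,\theta,\kappa)$ with $\|\sigma\|>1$. Then $\hat\sigma\to\sigma$ and, for every fixed $t\ge0$,*

$$\operatorname{err}(\operatorname{sign}h^t)\to Q(\sqrt{r_t}).$$

*The sequence $r_t$ increases strictly to $r_*$.*

The case $t=0$ is spectral clustering with the tuned kernel, and each refinement improves on it. Our main result is that, in the worst case, nothing improves on the limit. Let $\mathcal M(\delta,\theta,\kappa)$ be the set of mixtures satisfying Assumption 1 whose gaps have lower limits at least $\delta,\theta,\kappa$.

**Theorem 3** (Minimax error). *For $c>0$, $\delta,\theta\ge0$ and $0\le\kappa<2$,*

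$$\inf_{\hat s}\ \sup_{\mathcal M(\delta,\theta,\kappa)}\ \limsup_{n\to\infty}\ \mathbb E\operatorname{err}(\hat s)=Q(\sqrt{r_*}),$$

*where the infimum is over all procedures. It is approached by the algorithm above as $t\to\infty$. For $\kappa\ge2$ the right side remains an upper bound.*

In particular, for $\kappa<2$, beating random guessing uniformly over the class is possible if and only if

$$c\Big(\delta^2+\frac{\theta^2}2+\frac{\kappa^2}6\Big)>1.$$

The supremum includes all finite values of $L$. The Poincaré constants of our hard mixtures depend on how closely the supremum is approached.

## III. APPLICATIONS

For two Gaussian classes satisfying Assumption 1, $\kappa=0$, and step 2 uses the kernel of [3] with

$$\frac\alpha\beta=\frac{2\delta}{\theta(1+c\delta)}.$$

Here $\delta$ and $\theta$ are one quarter of the quantities so named in [3]. Whenever $c(\delta^2+\theta^2/2)>1$, step 1 estimates these weights consistently without labels. This supplies the tuning rule that [3] asked for.

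Non-Gaussian classes can be much easier to separate than their first two moments suggest. Let $\mathcal C_+$ have independent centered unit exponential coordinates, let $\mathcal C_-$ be its mirror image, and apply the same unknown rotation to both. Means and covariances agree, so the Gaussian mixture with the same first two moments carries no information on the labels. But $\kappa=4$, and Theorem 2 gives nontrivial clustering as soon as $n/p>3/8$, with $r_*=\frac83cF(r_*)$.

## IV. CONCLUSION

Under Assumption 1 and for $\kappa<2$, a self-tuned cubic kernel followed by message passing reaches the exact minimax error, so there is no gap between statistical and computational limits over this class. We have not proved a matching lower bound for $\kappa\ge2$. Anisotropic covariances, more than two classes, and mean directions violating item 3 also remain open.

## APPENDIX A. A GAUSSIAN EQUIVALENT

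In Appendices A and B, Assumption 1 holds and the gaps converge. Each point implicitly carries its label. Let $Z$ have rows $z_j=x_j-\mu_{s_j}$, and let $v=Z\mu$. We use three facts.

- The Poincaré inequality implies $\|h-\mathbb Eh\|_{L^r}\le C_r\|\nabla h\|_{L^r}$ for $r\ge2$ [16].
- For $O(p)$ independent vectors in $\mathbb R^p$ with uniformly subexponential marginals, whose norms are all $O(\sqrt p)$ with probability $1-e^{-\sqrt p}$, the data matrix has norm $O(\sqrt p)$ with probability $1-2e^{-\sqrt p/C}$ [17]. This applies to $Z$.
- Let $d$ be a symmetric kernel, with norm $\|d\|_{\rm op}$ as an integral operator, and let $D=\{d(x_i,x_j)1_{i\ne j}\}$. Counting closed walks gives
$$\mathbb E\operatorname{tr}D^4\le n^4\|d\|_{\rm op}^2\|d\|_{L^2}^2+2n^3\|d\|_{L^4}^4.\tag3$$

The Appell tensors of a class are defined by $\sum_k\langle A_k(x),u^{\otimes k}\rangle/k!=e^{u^{\mathsf T}x}/\mathbb Ee^{u^{\mathsf T}x}$. They satisfy two identities [18].

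- The tensor $x^{\otimes k}$ is the sum, over all ways to give some slots to an Appell tensor and partition the others, of the product of that tensor and the cumulants of the blocks.
- The expectation of a tensor product of Appell tensors is the sum of products of cumulants over partitions of the slots with no block inside a single factor. This is the *diagram formula*.

**Lemma 1.** *(i) $\|\langle U,A_k(x)\rangle\|_{L^r}\le C_{k,r}\|U\|_F$ for every tensor $U$. (ii) For $0<j<k$, the tensor $T_a^{(k)}$ has norm $O(1)$ as a $p^j\times p^{k-j}$ matrix. In particular $\|T_a^{(k)}\|_F^2=O(p)$.*

*Proof.* For $k\ge1$ and symmetric $U$, the variable $\langle U,A_k\rangle$ is centered and has gradient $kU[A_{k-1},\cdot\,]$. Induction and Minkowski's inequality give (i). Hence $\mathbb E[A_j\otimes A_{k-j}]$ is a bounded matrix. By the diagram formula it equals $T_a^{(k)}$ plus products of lower cumulants, each having slots on both sides. Induction gives (ii). ∎

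Let $\psi_k(x,x')=p^{-k/2}\langle A_k(x),A_k(x')\rangle$ and $W_k=\{\psi_k(x_i,x_j)1_{i\ne j}/\sqrt n\}$. Define

$$\hat K_1=W_1+\tfrac{\sqrt c}n(\delta ss^{\mathsf T}+sv^{\mathsf T}+vs^{\mathsf T}),\qquad \hat K_2=W_2+\tfrac{\sqrt c}n\theta ss^{\mathsf T},\qquad \hat K_3=W_3+\tfrac{\sqrt c}n\kappa ss^{\mathsf T}.$$

**Lemma 2.** *$\|K_k-P\hat K_kP\|\to0$. Moreover, for independent $x,x'$ and $t=x^{\mathsf T}x'/\sqrt p$,*

$$\|\nabla_x\psi_k-\mathrm{He}_k'(t)x'/\sqrt p\|=O_\prec(p^{-1/2}).$$

*Proof.* The case $k=1$ is a direct expansion. For $k=2,3$, let $x\sim\mathcal C_a$ and $x'\sim\mathcal C_b$, and expand both factors of $t^k=p^{-k/2}\langle x^{\otimes k},x'^{\otimes k}\rangle$. Each term has $k$ contracted pairs of slots, which we call *wires*. Deleting the two Appell tensors splits the term into connected pieces.

Give a piece with $j$ wires the weight $p^{-j/2}$ times its Frobenius norm. By Lemma 1(i), a term and its gradient are bounded in every $L^r$ by a constant times the product of the weights. By Lemma 1(ii), the possible pieces are:

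- a bare wire between the two Appell tensors, of weight at most $1$;
- $\operatorname{tr}(C_aC_b)/p=1+O(p^{-1/2})$;
- $\mu_a^{\mathsf T}\mu_b$, $\langle T_a,T_b\rangle$, or a mean or covariance contracted only with an Appell tensor, all of weight $O(p^{-1/2})$;
- other pieces, of weight $O(1/p)$.

The constant $1$ in the second item cancels the lower term of the Hermite polynomial. This proves the gradient estimate. It also gives, up to $O(1/p)$ in every $L^r$,

$$\mathrm{He}_2(t)=\psi_2+d_2+\frac{\operatorname{tr}C_aC_b-p+\langle A_2(x),C_b\rangle+\langle A_2(x'),C_a\rangle}p,\qquad \mathrm{He}_3(t)=\psi_3+d_3+\frac{\langle T_a,T_b\rangle}{p^{3/2}}.$$

Here $d_k$ collects the terms of weight $O(p^{-1/2})$ that contain a bare wire. That wire is an identity matrix, so $\|d_k\|_{\rm op}=O(1/p)$. By (3), the matrix of $d_k/\sqrt n$ vanishes in norm.

Replacing $C_b$ by $I$ in $\langle A_2(x),C_b\rangle/p$, and likewise for $x'$, costs $O(p^{-3/4})$ in $L^2$. Errors of this size vanish in Frobenius norm after division by $\sqrt n$. Terms depending on only one of the two points are annihilated by $P$, apart from a negligible diagonal. What remains is $\psi_2+ab\,\theta_p/\sqrt p$ and $\psi_3+ab\,\kappa_p/\sqrt p$. ∎

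In the *Gaussian model*, the $z_j$ are standard Gaussian, and $W_2,W_3$ are replaced by independent symmetric Gaussian matrices with zero diagonal and entry variances $2/n$, $6/n$.

**Lemma 3.** *Take a finite connected multigraph with each edge marked by one of $W_1,W_2,W_3$ and each vertex by a monomial in $(s,v)$. Sum the product of the corresponding entries over all maps from the vertices to $\{1,\dots,n\}$, and divide by $n$. The result converges in $L^2$ to a constant, which is the same as in the Gaussian model.*

*Proof.* Splitting the sum according to coinciding indices reduces to injective maps on a loopless connected graph $(V,E)$. Condition on the labels and apply the diagram formula at each vertex. An edge marked $W_k$ carries $k$ wires, and each factor $v_i$ supplies a slot filled with $\mu$, called a *leg*.

Each term is a product of connected networks whose nodes are cumulants of order at least two. No node takes all its slots from a single edge. Call a network *closed* if it has no leg.

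*Size of a network.* Consider a network with $m$ nodes and $b$ wires. Contract its nodes one at a time, each adjacent to an earlier one, and track the Frobenius norm. The first node costs $O(\sqrt p)$, or $O(1)$ if it has a leg. By Lemma 1(ii), a later node costs $O(1)$ unless all its slots are wires to earlier nodes. In that case it costs $O(\sqrt p)$ and closes a cycle. Since the network has $b-m+1$ independent cycles, its value is

$$O(p^{(b-m+2)/2})\ \text{ if closed},\qquad O(p^{(b-m+1)/2})\ \text{ otherwise}.$$

*Counting.* Add the networks in any order. Suppose one of them uses $e$ previously unused edges, and reduces by $r$ the number of connected components of $V$. Then $r\le e$ and $r\le m-1$, while $\sum e=|E|$ and $\sum r=|V|-1$. The prefactor of the term is of order $n^{|V|-1-|E|/2}p^{-\sum b/2}$. The term is therefore $O(p^{-\sum\Delta/2})$, where

$$\Delta=(e-r)+(m-1-r)-1_{\{\text{closed}\}}.$$

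We claim that $\Delta\ge0$. The edges of a closed network contain a cycle, because its vertices have degree at least two. If $r=m-1$, its vertices lie in distinct earlier components, so all its edges are new and $e>r$. This proves the claim.

*Surviving terms.* The sum $\sum\Delta$ does not depend on the order. A term can thus survive only if $\Delta=0$ at every step of every order. Placing a network first shows that it has one node per vertex, and that its edges form a simple cycle if it is closed, and a tree otherwise. A pair of parallel edges counts as a cycle.

Contracting around the cycle gives $O(p)$. The leaves of the tree carry legs, so contracting it gives $O(1)$. These bounds improve on the previous ones unless the network has exactly one wire on each of its edges.

Next suppose two networks share an edge, and place them first and second. A network with legs placed second has $r\le m-2$, so $\Delta>0$. Both are therefore cycles. For the second, $\Delta=0$ forces $e=r=m-2$. Its new edges, if there were any, would contain a cycle after contraction of the first, giving $e>r$. Hence $e=0$ and $m=2$, and both networks use the same two parallel edges.

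So the edges marked $W_k$, $k\ge2$, occur in parallel pairs with the same $k$. Their wires are matched in $k!$ ways, and each matched pair contributes $\oper{}{}\operatorname{tr}(C_aC_b)/p\to1$. This is the Wick rule for the Gaussian matrices.

All other networks use only $W_1$ edges. A cycle has normalized trace tending to $1$. A tree whose nodes all have order two tends to $\delta$. In any other tree, take a node of order at least three farthest from a root. All its slots except at most one receive $\mu+o(1)$, so the tree tends to $0$ by item 3.

The same count applies to the Gaussian model, with a Wick pair treated as a two-edge cycle. The surviving terms and their values agree. Finally, injective maps with disjoint images give independent summands. Overlapping pairs form connected graphs and contribute $O(1/n)$ to the variance. ∎

## APPENDIX B. PROOFS OF THEOREMS 1 AND 2

Let $W=\alpha W_1+\tilde W$, where $\tilde W=\beta W_2+\gamma W_3$. Let $G_0=ZZ^{\mathsf T}/p$, so that $\|G_0-I-\sqrt cW_1\|\to0$.

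In the Gaussian model, the limiting spectrum of $W$ is the free convolution of a centered Marchenko–Pastur law and a semicircle law. Its transform $g=\lim\frac1n\operatorname{tr}(z-W)^{-1}$ solves $\ell(g)=z$ [5], [6]. Gaussian integration by parts in $\tilde W$ then gives

$$\tfrac1n\operatorname{tr}G_0(z-W)^{-1}\to\frac g{1-\sqrt c\,\alpha g}.\tag4$$

The inverse of $\ell$ on $(0,g_+)$ is real analytic, so the two limiting measures have no mass above $\ell(g_+)$. They are determined by their moments. By Lemma 3 they are also the limits in our model.

**Lemma 4.** *For $\alpha\ge0$ and real $\beta,\gamma$, not all zero, $\lambda_1(W)\le\ell(g_+)+o_{\mathbb P}(1)$. In particular, $\|W_k\|$ and $\|K_k\|$ are bounded with probability tending to one.*

*Proof.* We add the samples one at a time behind a moving barrier, in the spirit of [19].

*Step 1: a new column.* Put $\psi=\alpha\psi_1+\beta\psi_2+\gamma\psi_3$. For a fresh point $x$ of either class, let $k=(\psi(x,x_j))_j/\sqrt n$. We claim that

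$$\big\|n\mathbb E_x[kk^{\mathsf T}]-\alpha^2G_0-\nu I\big\|\to0,\qquad k^{\mathsf T}Mk-\mathbb E_x[k^{\mathsf T}Mk]=O_\prec(1/n)\tag5$$

for symmetric $M$ with $\|M\|_F\le1$ that does not depend on $x$.

The $\psi_1\psi_1$ part of $n\mathbb E_x[kk^{\mathsf T}]$ is $\alpha^2G_0+o_{\mathbb P}(1)$. The rest is the matrix of a kernel $d$ made of terms

$$p^{-(i+l)/2}\big\langle A_i(x'),\,\mathbb E[A_i\otimes A_l]\,A_l(x'')\big\rangle,\qquad (i,l)\ne(1,1).$$

Lemma 1 gives $\|d\|_{L^4}=O(1/p)$ and $\|d\|_{\rm op}=O(p^{-3/2})$. By (3), its off-diagonal part vanishes in norm.

For the diagonal, Lemma 1(i) shows that $x'\mapsto\mathbb E_x\psi(x,x')^2$ has gradient $O(p^{-1/2})$ in every $L^r$. Its mean tends to $\alpha^2+\nu$ by the diagram formula. This proves the first claim.

By Lemma 2 and the bound on $\|Z\|$, the Jacobian satisfies $\|\nabla_xk\|=O_\prec(n^{-1/2})$, as in [20]. Since $k$ is centered, the $L^r$ Poincaré inequality gives $\|Mk\|=O_\prec(n^{-1/2})$. Applying it again to $k^{\mathsf T}Mk$ gives the second claim.

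*Step 2: the barrier.* Fix $g\in(0,g_+)$ and $\epsilon>0$. For $\tau\in[0,1]$, set

$$\alpha_0=\frac\alpha{1-\sqrt c\,\alpha g},\qquad \alpha_\tau=\frac{\alpha_0}{1+\sqrt c\,\alpha_0g\tau},\qquad \ell_\tau=\frac1g+\tau g(\nu+\alpha_0\alpha_\tau).$$

Then $\alpha_1=\alpha$, $\ell_1=\ell(g)$, $\dot\alpha_\tau=-\sqrt c\,g\alpha_\tau^2$ and $\dot\ell_\tau=g(\nu+\alpha_\tau^2)$. For $\tau=j/n$, let $B_j$ and $\Sigma_j$ be the leading $j\times j$ blocks of

$$(\ell_\tau+\epsilon+\epsilon\tau)I-\alpha_\tau W_1-\tilde W\qquad\text{and}\qquad\alpha_\tau^2G_0+\nu I.$$

Write $B_j'$ for the leading $j\times j$ block of $B_{j+1}$, and $-k$ for its last column without the diagonal entry. By the derivative formulas and (5), uniformly in $j$,

$$n(B_j'-B_j)=g\Sigma_j+\epsilon I+o_{\mathbb P}(1)\succeq g\,n\mathbb E_x[kk^{\mathsf T}].\tag6$$

The limits preceding the lemma apply to these blocks, with parameters $(\sqrt\tau\alpha_\tau,\tau\nu,\tau c)$. At $g$, the corresponding function $\ell$ equals $\ell_\tau$ and the corresponding $\|w\|^2$ equals $\tau\|w(g)\|^2<1$. Hence only $o_{\mathbb P}(n)$ eigenvalues of $B_j$ lie below $\epsilon/2$. By (4), the others contribute at most $\ell_\tau-1/g+o_{\mathbb P}(1)$ to $\frac1n\operatorname{tr}B_j^{-1}\Sigma_j$. These statements are uniform in $j$, since changing $\tau$ by $\eta$ is a perturbation of rank $O(\eta n)$ plus one of norm $O(\eta)$.

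Fix $M_0$ and suppose that $B_j\succ0$ and $\Phi_j=\operatorname{tr}B_j^{-3}\le M_0n$. By Hölder's inequality, the small eigenvalues contribute $o(n)$ to $\operatorname{tr}B_j^{-1}$ and $\operatorname{tr}B_j^{-2}$. Put $H=(B_j')^{-1}\preceq B_j^{-1}$. Both $\|H\|_F$ and $\|H^2\|_F$ are $O(n^{2/3})$. So (5) shows that, outside an event of probability $O(n^{-2})$,

$$k^{\mathsf T}Hk\le\ell_\tau-1/g+\epsilon/2,\qquad k^{\mathsf T}H^2k\le C.$$

Here and below, $C$ does not depend on $M_0$. The Schur complement $S$ of $B'_j$ in $B_{j+1}$ is then at least $1/g$, so $B_{j+1}\succ0$. Moreover $B_{j+1}^{-1}=(H\oplus0)+S^{-1}yy^{\mathsf T}$ with $y=(Hk,1)$. Expanding the cube gives

$$\Phi_{j+1}\le\operatorname{tr}H^3+3g\,k^{\mathsf T}H^4k+C(1+k^{\mathsf T}H^3k).$$

Convexity gives $\operatorname{tr}H^3\le\Phi_j-3\operatorname{tr}H^4(B_j'-B_j)$. By (6), the conditional mean of the displayed right side is at most $(1+C/n)\Phi_j+C$.

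Set the process to zero when one of the preceding high-probability estimates fails, and stop it when it exceeds $M_0n$. The stopped process has expectation at most $Cn$. Thus $B_n\succ0$ with probability at least $1-C/M_0-o(1)$. Let $M_0\to\infty$, then $\epsilon\to0$ and $g\to g_+$. ∎

**Proof of Theorem 1.** By Lemma 2, it suffices to study $P\hat KP$, where

$$\hat K=W+UMU^{\mathsf T},\qquad U=\frac{[s,v]}{\sqrt n},\qquad M=\sqrt c\begin{bmatrix}\alpha\delta+\beta\theta+\gamma\kappa&\alpha\\\alpha&0\end{bmatrix}.$$

The matrix $M$ has at most one positive eigenvalue, so Lemma 4 and interlacing bound $\lambda_2$.

For $z=\ell(g)>\ell(g_+)$ we have, locally uniformly,

$$U^{\mathsf T}(z-W)^{-1}U\to\operatorname{diag}\Big(g,\frac{\delta g}{1-\sqrt c\,\alpha g}\Big),\qquad \tfrac1{\sqrt n}1^{\mathsf T}(z-W)^{-1}U\to0.$$

In the Gaussian model this follows from orthogonal invariance and (4). Lemmas 3 and 4 transfer it to our model. Consequently

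$$\det\big(I-MU^{\mathsf T}(z-W)^{-1}U\big)\to1-\sigma^{\mathsf T}w(g).$$

The zeros of the determinant are the eigenvalues of $\hat K$ in this range, and the limit has at most one zero, where it changes sign. This proves the assertion for $\hat K$. An associated unit eigenvector satisfies $y=(z-W)^{-1}UMU^{\mathsf T}y$, so $1^{\mathsf T}y/\sqrt n\to0$. The projection $P$ therefore does not change the limit. ∎

For Theorem 2, consider (2) with the true parameters, arbitrary scalars $\varepsilon_t$, and odd Lipschitz maps $y^t=\eta_t(h^t)$ for $t\ge1$. Start it from $y^0=s$ and $y^{-1}=a^{-1}=0$.

Its *state evolution* consists of a uniform sign $S$, an independent centered Gaussian process $(\xi_t)$, and the variables $H_t=r_tS+\xi_t$, $Y_0=S$, $Y_t=\eta_t(H_t)$. With $\pi_t=\mathbb E[SY_t]$ and $b_t=\mathbb E\eta_t'(H_t)$, it is defined by

$$r_{t+1}=(\lambda+c\delta\varepsilon_t)\pi_t,\qquad \mathbb E\xi_{t+1}\xi_{l+1}=(\lambda+c\varepsilon_t\varepsilon_l)\,\mathbb EY_tY_l+c^2\delta\varepsilon_t\varepsilon_l\pi_t\pi_l.\tag7$$

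We only need cases where every $\xi_t$ has positive variance.

**Lemma 5.** *The empirical law of the rows of $(s,h^1,\dots,h^t)$ converges to the law of $(S,H_1,\dots,H_t)$ in quadratic Wasserstein distance.*

*Proof.* First use $\hat K_k$ in place of $K_k$. In the Gaussian model, put $X=s\mu^{\mathsf T}+Z$. Up to $o_{\mathbb P}(\sqrt n)$ we have $a^t=Xu^t$, where $u^t=\varepsilon_t(X^{\mathsf T}y^t-nb_tu^{t-1})/p$. This is message passing on a spiked rectangular Gaussian matrix and an independent spiked Wigner matrix. For that model, the assertion with Lipschitz $\eta_t$ is the state evolution theorem of [15], [21]. We transfer it by polynomial approximation, following [22].

Suppose the $\eta_t$ are odd polynomials. Every empirical moment of the iterates is a polynomial in the graph sums of Lemma 3, so it has the same limit in both models.

To identify this limit in the Gaussian model, clip the argument of $\eta_t$ at level $M_t$. The polynomial iterates have bounded empirical moments, so the clipping error at step $t$ vanishes as $M_t\to\infty$. Choose the levels backwards in time, so that earlier errors are small compared with the inverses of later Lipschitz constants. The coefficients $b_t=\mathbb E[\xi_t\eta_t(H_t)]/\mathbb E\xi_t^2$ and those in (7) converge as well. Hence (7) holds for polynomials in the Gaussian model. The limiting Gaussian mixture is determined by its moments, so it also holds in our model.

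For Lipschitz $\eta_t$, choose successively odd polynomials $\tilde\eta_t$ close to $\eta_t$ in $L^2$ of the law of the polynomial state $\tilde H_t$. Then

$$\|y^t-\tilde y^t\|\le\operatorname{Lip}(\eta_t)\|h^t-\tilde h^t\|+\|\eta_t(\tilde h^t)-\tilde\eta_t(\tilde h^t)\|.$$

The matrices have bounded norms, so induction proves the assertion.

Finally, the symmetry $(s,Z)\mapsto(-s,-Z)$ of the Gaussian model shows that $\tilde y^t$ and $\hat K_k\tilde y^t$ have vanishing empirical means. This transfers in the same way. By Lemma 2, we may therefore replace $\hat K_k$ by $K_k$. ∎

**Proof of Theorem 2.** The norms $\|K_k\|$ are bounded, so the convergence of $\lambda_1$ in Theorem 1 is uniform on the simplex. Each limit $w(g_\circ)$ lies on the unit sphere or on the plane $\sigma^{\mathsf T}w=1$. The unique shortest point of that union is $w=\sigma/\|\sigma\|^2$. It is attained by

$$(\alpha,\beta,\gamma)\propto\Big(\frac{w_1}{1+\sqrt c\,w_1},\frac{w_2}{\sqrt2},\frac{w_3}{\sqrt6}\Big).$$

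Thus $\hat\sigma\to\sigma$.

We approximate the spectral step by an auxiliary linear iteration, a device from [23]. In Lemma 5, take $q_0=1$, $\eta_t(h)=h/(1+r_t)$, $q_t=r_t/(1+r_t)$ and $\varepsilon_t=\delta/(1+c\delta q_t)$. Induction in (7) gives

$$r_{t+1}=R(q_t),\qquad b_t=1-q_t,\qquad \mathbb EY_tY_l=q_{\max(t,l)},\qquad \mathbb E\xi_t\xi_l=r_{\max(t,l)}.$$

Since $q_t\downarrow q_\circ$, consecutive iterates $y^t$ and $h^t$ become close. By (2), so do the $a^t$.

Write $q=q_\circ$ and $\varepsilon=\delta/(1+c\delta q)$, so that $\varepsilon=\omega(1+c\varepsilon(1-q))$. At a large time $T$, (2) becomes

$$a^T\approx\omega Gy^T,\qquad h^{T+1}\approx\frac{y^T}{1-q},\qquad K_*y^T\approx\Big(\frac1{1-q}+\lambda(1-q)+\varepsilon-\omega\Big)y^T.$$

The errors, divided by $\sqrt n$, vanish as $n\to\infty$ and then $T\to\infty$. For the kernel $K_*$, the last scalar equals $\ell(1-q)$, and

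$$\|w(1-q)\|^2=(1-q)^2(c\varepsilon^2+\lambda)\le(1-q)^2R(q)/q=1-q<1.$$

The scalar therefore exceeds $\ell(g_+)$. By Theorem 1, $y^T\approx\pm\sqrt{nq}\,u$.

Continue the auxiliary iteration with $\eta=\tanh$. For $H=rS+\sqrt r\,\xi$, we have $\mathbb E[S\tanh H]=\mathbb E\tanh^2H=F(r)$. So (7) reduces to $r\mapsto R(F(r))$.

A fixed number of steps of (2) is an odd Lipschitz function of the starting vectors, and is continuous in the parameters. Letting $T\to\infty$ shows that the actual iterate $h^t$ has, up to a global sign, limiting law $r_tS+\sqrt{r_t}\,\xi$. This gives the stated error. Finally, $F(r)>r/(1+r)$ for $r>0$, because the posterior mean of $S$ is not linear. Hence $r_1>r_0$ and $r_t\uparrow r_*$. ∎

## APPENDIX C. PROOF OF THEOREM 3

The upper bound is trivial when $\|\sigma\|\le1$. Otherwise it follows from Theorem 2 along subsequences, because the gaps are bounded and $r_t$ is nondecreasing in them. For the lower bound we construct a prior on mixtures whose likelihood, given the labels, is explicit.

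### C.1. The prior

Fix an integer $J\ge2$ and split the coordinates into $J$ consecutive blocks of size $p/J+O(1)$. Write $x_l$ for block $l$ of a point $x$, $x_{<l}$ for the preceding blocks, and $\tau_l=(l-1)/J$. Let $y$ be the projection of $x_{<l}$ onto the ball of radius $\sqrt p$, and set

$$\phi_l(x)=\Big(\sqrt\theta\,p^{-3/4}y,\ \sqrt{\kappa/2}\;p^{-1}(yy^{\mathsf T}-I)\Big).$$

Then $\|\phi_l\|^2\le\kappa/2+o(1)<1$. This is the only use of $\kappa<2$.

Draw $m\sim\mathcal N(0,\frac\delta pI)$ and independent standard Gaussian matrices $\Gamma_l$. A point of class $a$ is generated from independent standard Gaussian vectors $\zeta_l$ by

$$x_l=a\big(m_l+\Gamma_l\phi_l(x)\big)+\sqrt{1-\|\phi_l(x)\|^2}\;\zeta_l,\qquad l=1,\dots,J.\tag8$$

This is a random version of the coupling layers of [24]. Averaged over $\Gamma$, a single point is exactly $\mathcal N(am,I)$.

**Lemma 6.** *On events of prior probability tending to one, Assumption 1 holds uniformly, and*

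$$\delta_p\to\delta,\qquad \theta_p\ge\frac{2\theta}J\sum_l\tau_l-o(1),\qquad \kappa_p\ge\frac{3\kappa}J\sum_l\tau_l^2-o(1).$$

*Proof.* *Item 1.* By a net argument, standard Gaussian matrices and 3-tensors with sides at most $p$ have injective norm $O(\sqrt p)$. Thus $\Gamma_l\phi_l$ is $O(1)$-Lipschitz. The square root in (8) is $O(p^{-1/2})$-Lipschitz.

For a function $h$ of the first $l$ blocks, differentiating (8) and applying Cauchy–Schwarz gives

$$\big\|\nabla\,\mathbb E[h\mid x_{<l}]\big\|^2\le C\,\mathbb E\big[\|\nabla h\|^2\mid x_{<l}\big].$$

The conditional law of $x_l$ is Gaussian. Decomposing the variance proves item 1 by induction on $l$.

*Item 2.* Suppose inductively that $x_{<l}$ has bounded mean, and that its covariance differs from $I$ by $O(p^{-1/4})$ in norm and $O(\sqrt p)$ in trace. Since $\tau_l<1$, the projection in $\phi_l$ is then active with superpolynomially small probability and can be ignored. With $\Sigma=\operatorname{Cov}\phi_l$, Lemma 1 gives

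$$\|\Sigma\|+\|\mathbb E\phi_l\|^2=O(p^{-3/2}),\qquad \|\Sigma\|_F=O(1/p).$$

The matrix $\Gamma_l$ is independent of the law of $x_{<l}$. Gaussian norm bounds, and Bernstein's inequality on a net, therefore give

$$\|\mathbb Ex_l-am_l\|=\|\Gamma_l\mathbb E\phi_l\|=O(p^{-1/4}),$$

$$\|\operatorname{Cov}(x_l,x_{<l})\|=\|\Gamma_l\operatorname{Cov}(\phi_l,x_{<l})\|=O(p^{-1/4}),$$

$$\|\operatorname{Cov}x_l-I\|=\big\|\Gamma_l\Sigma\Gamma_l^{\mathsf T}-\mathbb E\|\phi_l\|^2I\big\|=O(p^{-1/2}).$$

This closes the induction and shows that $\delta_p\to\delta$.

*Gaps.* Let $z=x-\mathbb Ex$. The $(l,<l)$ block of $(C_+-C_-)/2$ and the $(l,<l,<l)$ block of $(T_+-T_-)/2$ both have the form $\Gamma_lD$. Here $D$ is the average over the two classes of $\operatorname{Cov}(\phi_l,z_{<l})$, respectively of $\operatorname{Cov}(\phi_l,z_{<l}z_{<l}^{\mathsf T})$.

By the diagram formula, $\|D\|_F^2$ is at least $(\theta\tau_l-o(1))p^{-1/2}$, respectively $\kappa\tau_l^2-o(1)$. Also $\|\Gamma_lD\|_F^2=(1+o(1))(p/J)\|D\|_F^2$. Summing over $l$, and over the two or three symmetric positions of these blocks, gives the stated bounds.

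*Item 3.* Fix $m$, and let $\mathcal G$ be the set of $\Gamma$ on which the estimates above hold. For $\Gamma\in\mathcal G$, the chain rule bounds the relative entropy between the class laws for $\Gamma$ and $\Gamma'$ by $Cp^{-3/2}\|\Gamma-\Gamma'\|_F^2$. By Pinsker's inequality, the characteristic function of $x-am$ at any point $u$ is a $Cp^{-3/4}$-Lipschitz function on $\mathcal G$. Its average over all $\Gamma$ is $e^{-\|u\|^2/2}$.

Apply Gaussian concentration to a bounded Lipschitz extension. On $\mathcal G$, the function is within $o(1)$ of that average except with probability $Ce^{-p^{5/4}/C}$. A $1/p$-net of $\{\|u\|\le p\}$ has $e^{O(p\log p)}$ points. Hence all one-dimensional marginals of $x-am$ converge uniformly to $\mathcal N(0,1)$. Their moments are bounded, so their cumulants of order $k\ge3$ vanish uniformly. Polarization gives item 3. ∎

### C.2. The law of a new point

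From now on, probabilities include the prior. Take $n'=n+O(\sqrt n)$ samples, forming the rows of $X$, and a further sample $x_0$ with label $s_0$. Let $X_l$ be block $l$ of the columns, and let $S=\operatorname{diag}(s)$. Define

$$E_l=\big\{\langle\phi_l(x_j),\phi_l(x_k)\rangle1_{j\ne k}\big\}_{j,k=1}^{n'},\qquad e_l=\big(\langle\phi_l(x_0),\phi_l(x_j)\rangle\big)_{j=1}^{n'}.$$

Integrating out $\Gamma_l$ in (8) gives the representation

$$X_l=sm_l^{\mathsf T}+(I+SE_lS)^{1/2}Y_l,\tag9$$

where the $Y_l$ are independent standard Gaussian matrices. The same holds with $x_0$ included. We claim that

$$\max_{j,k}|(E_l)_{jk}|=O_\prec(1/p),\qquad \max_{j,k}\big|(X_lX_l^{\mathsf T}-Y_lY_l^{\mathsf T})_{jk}\big|=O_\prec(1).\tag{10}$$

Assume the first bound for $l$. For $t\ge-1$ we have $|\sqrt{1+t}-1|\le|t|$ and $|\sqrt{1+t}-1-t/2|\le t^2/2$. So $(I+SE_lS)^{1/2}-I$ has rows of norm $O_\prec(p^{-1/2})$ and entries $O_\prec(1/p)$. Summing over the independent columns of $Y_l$ gives the second bound.

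Conversely, the second bound for all earlier blocks shows that $E_l$ differs entrywise by $O_\prec(p^{-3/2})$ from the same matrix computed from $Y$. This gives the first bound, and (10) follows by induction. The projections are inactive outside an event of superpolynomially small probability.

For Gaussian points, the kernel $p\langle\phi_l,\phi_l\rangle$ is centered in each variable, has bounded moments, and has operator norm $O(p^{-1/2})$. Inequality (3), Gaussian hypercontractivity and (9) now give

$$\|E_l\|=O_\prec(p^{-1/4}),\qquad \|e_l\|+|1^{\mathsf T}e_l|=O_\prec(p^{-1/2}),\qquad \mathbb E\|X\|^r=O(p^{r/2}).\tag{11}$$

Gaussian conditioning in (9) has two consequences.

First, given $(X,s)$, the coordinates of $m$ are independent Gaussians with variance at most $\delta/p$. For $\delta>0$, block $l$ has mean $X_l^{\mathsf T}S(I+E_l)^{-1}1/(p/\delta+1^{\mathsf T}(I+E_l)^{-1}1)$. By (11),

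$$\mathbb E\big\|\mathbb E[m\mid X,s]-\omega X^{\mathsf T}s/p\big\|^2\to0.\tag{12}$$

Second, given $(X,s,m,s_0)$ and the earlier blocks of $x_0$, block $l$ of $x_0$ is Gaussian. Its mean and covariance are

$$s_0\big(m_l+(SX_l-1m_l^{\mathsf T})^{\mathsf T}(I+E_l)^{-1}e_l\big),\qquad \big(1-e_l^{\mathsf T}(I+E_l)^{-1}e_l\big)I.$$

For $y\in[-1,1]^{n'}$, let $b(y)\in\mathbb R^p$ have blocks $X_l^{\mathsf T}\operatorname{diag}(y)e_l$. Each block depends on $x_0$ only through earlier blocks. By (11), the mean above is $s_0(m_l+b_l(s))+o_{\mathbb P}(1)$ in norm, and the variance is $1+O_\prec(1/p)$. Up to $o(1)$ in total variation, we may therefore take

$$x_0=s_0D+\zeta,\qquad D=m+b(s),\qquad \zeta\sim\mathcal N(0,I).\tag{13}$$

**Lemma 7.** *Let $x_0$ instead be standard Gaussian and independent of $(X,y,y',u)$, where $y,y'\in[-1,1]^{n'}$ and $\|u\|=O_{\mathbb P}(1)$. Then*

$$b(y)^{\mathsf T}b(y')-\lambda_J\frac{y^{\mathsf T}y'}n\to0,\qquad u^{\mathsf T}b(y)\to0,$$

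*where $\lambda_J=\frac cJ\sum_l(\theta^2\tau_l+\kappa^2\tau_l^2/2)\le\lambda$.*

*Proof.* We may drop the projections. Averaging over $x_0$ gives $\mathbb Ee_l=0$. With $\bar x_j$ denoting the first $l-1$ blocks of sample $j$, it also gives

$$\mathbb E[e_le_l^{\mathsf T}]_{jk}=\frac{\theta^2}{p^3}\bar x_j^{\mathsf T}\bar x_k+\frac{\kappa^2}{2p^4}\big\langle\bar x_j\bar x_j^{\mathsf T}-I,\ \bar x_k\bar x_k^{\mathsf T}-I\big\rangle.$$

The mean of $b_l(y)^{\mathsf T}b_l(y')$ is $y^{\mathsf T}(X_lX_l^{\mathsf T}\circ\mathbb E[e_le_l^{\mathsf T}])y'$. The diagonals, summed over $l$, give the stated limit.

By (10), the off-diagonal entries equal those of $\theta^2p^{-3}(Y_lY_l^{\mathsf T})\circ(Y_{<l}Y_{<l}^{\mathsf T})$ up to $O_\prec(p^{-5/2})$. By (3), the off-diagonal part thus has norm $O_{\mathbb P}(p^{-5/4})$. Its contribution vanishes uniformly in $y,y'$.

Direct differentiation gives $\|\nabla_{x_0}e_l\|=O_\prec(1/p)$. Hence $\|\nabla_{x_0}b(y)\|=O_\prec(p^{-1/2})$, while $\|b(y)\|=O_\prec(1)$. By the Gaussian Poincaré inequality, both quantities in the lemma concentrate around their conditional means. ∎

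### C.3. The cavity equation

We reveal a few labels, following [25]. Let $\mathcal F_{j,k}$ be generated by the first $j$ points and the first $k$ labels. The quantity

$$V_{j,k}=\mathbb E\big(\mathbb E[s_n\mid\mathcal F_{j,k}]^2\big)+\mathbb E\big\|\mathbb E[m\mid\mathcal F_{j,k}]\big\|^2$$

is nondecreasing in both indices and at most $1+\delta$. So for some $k\le\sqrt n$ and $n'=n+k$, we have $V_{n'+1,k+1}-V_{n',k}=O(n^{-1/2})$. Identify $x_0$ with point $n'+1$. Put $\mathcal F=\mathcal F_{n',k}$ and

$$\bar s=\mathbb E[s\mid\mathcal F],\quad \bar m=\mathbb E[m\mid\mathcal F],\quad q=\frac{\|\bar s\|^2}{n'},\quad \rho=\|\bar m\|^2,\quad r=\rho+\lambda_Jq.$$

By orthogonality of martingale increments and exchangeability, observing $x_0$ changes $(q,\rho)$ by $o_{\mathbb P}(1)$. By Cauchy–Schwarz, $\mathbb E\operatorname{Cov}(s_{k+1},s_n\mid\mathcal F)^2\le V_{n',k+1}-V_{n',k}$. Exchangeability and (12) then give

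$$\|\operatorname{Cov}(s\mid\mathcal F)\|=o_{\mathbb P}(n),\qquad \|\operatorname{Cov}(m\mid\mathcal F)\|=o_{\mathbb P}(1).\tag{14}$$

Let $D'$ be the drift built from an independent posterior copy of $(s,m)$, and let $\bar D=\bar m+b(\bar s)$. Let $\mathbb E_0$ denote integration over a standard Gaussian $x_0$. Under this law, Lemma 7 and (14) give, up to $o_{\mathbb P}(1)$,

$$D^{\mathsf T}D'=D^{\mathsf T}\bar D=\|\bar D\|^2=r,\quad \|D\|^2=\delta+\lambda_J,\quad m^{\mathsf T}D=\delta,\quad m^{\mathsf T}\bar D=\rho.\tag{15}$$

Set any block of a drift to zero when its norm exceeds a large constant. For $s_0=1$, the law (13) has density $L_D=\exp(D^{\mathsf T}x_0-\|D\|^2/2)$ with respect to the Gaussian law, and all such densities are now bounded in $L^2$. Hence the truncation costs $o(1)$ in total variation, and (15) also holds under these densities. It follows that

$$\mathbb E_0[L_DL_{D'}]=\mathbb E_0\big[L_{D+D'}\,e^{D^{\mathsf T}D'}\big]=e^r+o_{\mathbb P}(1),$$

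and likewise with either or both drifts replaced by $\bar D$. Expanding the square shows that the posterior average of $L_D$ is asymptotically equal to $L_{\bar D}$ in $L^2$. The same argument applies to $s_0=-1$.

The joint law of $(\mathcal F,s_0,x_0)$ is therefore close in total variation to the one with drift $s_0\bar D$. Consequently

$$\bar s_0:=\mathbb E[s_0\mid\mathcal F,x_0]=\tanh H+o_{\mathbb P}(1),\qquad H=\bar D^{\mathsf T}x_0.$$

Under (13), the pair $(\bar D^{\mathsf T}\zeta,m^{\mathsf T}\zeta)$ is a sum of $J$ conditionally Gaussian martingale increments, whose total conditional covariance is given by (15). Given $(\mathcal F,s_0)$, the pair $(H,m^{\mathsf T}x_0)$ is thus asymptotically Gaussian with mean $s_0(r,\delta)$, variances $r$ and $\delta$, and covariance $\rho$. Gaussian integration by parts gives, up to $o_{\mathbb P}(1)$,

$$\mathbb E[\bar s_0^2\mid\mathcal F]=F(r),\qquad \mathbb E[\bar s_0\,m^{\mathsf T}x_0\mid\mathcal F]=\delta F(r)+\rho(1-F(r)).\tag{16}$$

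Let $\chi$ be a bounded Lipschitz function of $(q,\rho)$, and first compute all posterior quantities with $x_0$ included. Exchangeability of the unrevealed points and (12) give

$$\mathbb E[\chi q]=\mathbb E[\chi\bar s_0^2]+o(1),\qquad \mathbb E[\chi\rho]=\mathbb E[\chi\,m^{\mathsf T}\bar m]=c\omega\,\mathbb E[\chi\,\bar s_0\,m^{\mathsf T}x_0]+o(1).$$

All variables here are uniformly integrable. We may remove $x_0$ from $(q,\rho)$ and apply (16). Since $\chi$ is arbitrary, every subsequential limit in law of $(q,\rho)$ satisfies, almost surely,

$$q=F(r),\qquad \rho=c\omega\big(\delta q+\rho(1-q)\big).$$

The second equation reads $\rho=c\delta^2q/(1+c\delta q)$. Since $\lambda_J\le\lambda$, we obtain $r\le R(F(r))$. By concavity, $r\le r_*$.

Any estimator $\hat s$ of the first $n$ labels is $\mathcal F$-measurable once its independent randomness is fixed. By (14), Jensen's inequality and exchangeability,

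$$\frac{\mathbb E|\hat s^{\mathsf T}s|}n\le\mathbb E|\bar s_n|+o(1)\le\mathbb E|\bar s_0|+o(1)=1-2\,\mathbb EQ(\sqrt r)+o(1).$$

Its average error under the prior is thus at least $Q(\sqrt{r_*})-o(1)$. For each $p$, some parameter in the event of Lemma 6 has an error this large, up to $o(1)$.

Finally, run the construction with $\theta'>\theta$ and $\kappa<\kappa'<2$. Take $J$ large enough that Lemma 6 places the selected mixture in $\mathcal M(\delta,\theta,\kappa)$. Letting $\theta'\downarrow\theta$ and $\kappa'\downarrow\kappa$, and using the continuity of $r_*$, proves Theorem 3. ∎
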